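# Ensemble Sampling Attains Minimax Regret in Linear MDPs with $O(H+\log\log K)$ Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble sampling explores by following one randomly selected member of an ensemble in each episode. We show that a suitably constructed ensemble almost never needs to be replaced. Consider a linear Markov decision process (MDP) with feature dimension $d$, horizon $H$, finitely many actions and a fixed initial state, played for a known number $K$ of episodes. We give a polynomial-time algorithm that deploys at most $3H+\lceil\log_2\log_2K\rceil$ ensembles, each with $\widetilde{\mathcal O}(dH)$ members, at times fixed in advance. With high probability, its regret is
$$\widetilde{\mathcal O}\big(d\sqrt{H^3K}+d^{10}H^{13}K^{2/5}\big).$$
The leading term is minimax optimal up to logarithmic factors, and the number of batches nearly matches the known lower bound $\Omega(H/\log_dK+\log\log K)$. No reachability assumption is needed, and neither bound depends on the number of actions. Earlier efficient algorithms with $\sqrt K$ regret use on the order of $dH\log K$ policy updates or more. Our members are greedy policies for reward perturbations that are computed from stored data. The analysis shows that weighted least-squares value iteration is accurate relative to the size of the reward being planned for. After $3H$ batches, this makes the transition model effectively known.

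## 1 Introduction

There are two ways to explore with several value estimates. One can aggregate them into a single optimistic estimate, or one can select a member at random and follow its greedy policy for an episode. The second approach, ensemble sampling (ES), underlies Bootstrapped DQN (Osband et al., 2016). Anonymous (2027) recently analyzed it in linear MDPs. Their algorithm, ES-LSVI, has leading regret $\widetilde{\mathcal O}(d^2H^2\sqrt T)$ in its signed mode and $\widetilde{\mathcal O}(d^2H^{3/2}\sqrt T)$ in its absolute mode, where $T=KH$.

These guarantees show that random selection is sound, but they give no statistical reason to prefer it. ES-LSVI refits a member in every episode, and optimistic methods already attain the minimax rate $\widetilde{\mathcal O}(dH\sqrt T)$ (He et al., 2023). Yet an ensemble has an ability that one greedy policy lacks: its members can explore different directions between two updates. A learner that deploys one deterministic policy at a time needs $\Omega(dH/\log d)$ deployments even for sublinear regret (Gao et al., 2021). This raises the question of how much adaptivity an ensemble can replace, and at what cost in regret.

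For tabular MDPs, $\mathcal O(H+\log\log K)$ batches suffice (Zhang et al., 2022). For linear MDPs, Qiao and Wang (2023, Section 7.3) proved a lower bound of nearly this order and left the upper bound open. They identified their reachability assumption as the obstacle, and their exploration procedure is also computationally inefficient. The difficulty is that an ensemble must be assembled before it is run. Its coverage has to be predicted from a much smaller dataset, including coverage of directions that every policy rarely visits.

We resolve this with *Designed Ensemble Sampling with Least-Squares Value Iteration* (**DES-LSVI**). From ES-LSVI it keeps random selection among $\widetilde{\mathcal O}(dH)$ greedy policies, together with a shared gate that switches off unreliable predictions. It replaces the random perturbations by computed ones. Our contributions are as follows.

- For linear MDPs with a fixed initial state and finitely many actions, we prove a worst-case regret bound with leading term $\widetilde{\mathcal O}(dH\sqrt T)$, using at most $3H+\lceil\log_2\log_2K\rceil$ batches. To our knowledge, no earlier polynomial-time algorithm attains $\mathrm{poly}(d,H)\sqrt K$ regret in this setting with a number of batches sublinear in $d$.
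- We construct, in $H$ batches, a simulator whose error scales with the size of the queried reward. Its accuracy does not deteriorate geometrically with depth, and it requires no reachability assumption.
- We show that, after action elimination and reward shaping, this simulator is accurate enough for the rest of the run. What remains to be learned is one fixed linear regression per step. The total running time is linear in $T$, up to an additive polynomial term.

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $\|z\|_G=\sqrt{z^\top Gz}$. We write $x=(s,a)$ for a state–action pair and $\mathrm{clip}_I$ for projection onto an interval $I$. The letter $C$ denotes a universal constant that may change between occurrences. The notation $\widetilde{\mathcal O}$ hides logarithms of $d,H,K$ and $1/\delta$.

**Markov decision process.** The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, transition kernels $P_h$, and unknown deterministic rewards $r_h(x)\in[0,1]$ for $h\in[H]$. The agent knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$. Every episode starts at the same state $s_1$. An unknown initial distribution is covered by prepending one dummy step.

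Fix a deterministic policy $\pi^*$ that is optimal from every state and step, with value functions $V_h^*$ and $Q_h^*$. Let $\Delta(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. If $\pi_k$ is followed in episode $k$, then $\mathrm{Regret}(K)=\sum_{k\le K}\Delta(\pi_k)$. For functions $f=(f_h)$, write
$$\mathbb E_h^\pi[f_h]=\mathbb E^\pi[f_h(s_h,a_h)],\qquad J(\pi;f)=\sum_h\mathbb E_h^\pi[f_h].$$

**Batches.** A batch is a block of consecutive episodes. Before it begins, the agent fixes a distribution over policies, and each episode draws its policy independently from that distribution.

**Menus.** A *menu* assigns a nonempty set $\mathcal A_h(s)\subseteq\mathcal A$ to every step and state. It is *valid* if it always contains $\pi_h^*(s)$. A deterministic Markov policy is *admissible* if it plays only from the current menu. Suprema over $\pi$ range over admissible policies.

**Scaling.** In the algorithm and its analysis, we divide all rewards by $H$, so that all values lie in $[0,1]$. Theorem 1 is stated in the original units.

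## 3 Algorithms

DES-LSVI makes three *sweeps* of $H$ batches each, followed by about $\log_2\log_2K$ *refinement* batches. The same routine builds the ensemble for every batch. Numerical parameters are specified in Section 4.1.

**Scores and weights.** Given a matrix $G_h\succ0$, a cap $\kappa\ge1$ and a function $\sigma_h^2(x)\ge1/H$, define
$$u_h(x)=\|\phi(x)\|_{G_h^{-1}},\qquad c_h=\min\{u_h,\kappa\},\qquad \omega_h=\frac1{\max\{\sigma_h^2,\ u_h,\ u_h^2/\kappa\}}.\tag{1}$$
The score $c_h$ serves as a reward perturbation, and $\omega_h$ serves as a regression weight. Every regression on samples $(\phi_t,\omega_t,y_t)_{t\le n}$ returns
$$\hat w=\Big(\lambda I+\frac1n\sum_t\omega_t\phi_t\phi_t^\top\Big)^{-1}\frac1n\sum_t\omega_t\phi_ty_t.\tag{2}$$

**Ensemble design.** Algorithm 1 does not interact with the environment. It calls a simulator with two operations: $\mathrm{Plan}(f)$ returns an approximately optimal admissible policy for the rewards $f$, and $\mathrm{Eval}(\pi,f)$ estimates the return of $\pi$ under $f$.

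> **Algorithm 1: $\mathrm{Design}(\mathcal H,\kappa,\sigma,f)$**
>
> **Require:** steps $\mathcal H\subseteq[H]$, cap $\kappa$, functions $\sigma_h$, base rewards $f$.
>
> Set $G_h\leftarrow\lambda I$ for $h\in\mathcal H$. For $j=1,\dots,m$:
>
> 1. Form $c_h,\omega_h$ from the current $G_h$ by (1), with $c_h=0$ for $h\notin\mathcal H$.
> 2. Set $\pi^j\leftarrow\mathrm{Plan}(f+c)$ and $\hat S\leftarrow\mathrm{Eval}(\pi^j,c)$.
> 3. If $\hat S\le8$, set $\pi^0\leftarrow\pi^j$ and $p^j,\dots,p^m\leftarrow0$, and **return**.
> 4. Set $p^j\leftarrow8/\hat S$. For each $h\in\mathcal H$, use Eval to estimate every entry of the step-$h$ mean of $\omega_hG_h^{-1/2}\phi\phi^\top G_h^{-1/2}$ under $\pi^j$. Let $\hat W_h$ be the Frobenius projection of this estimate onto the symmetric positive semidefinite cone.
> 5. Set $G_h\leftarrow G_h^{1/2}(I+p^j\hat W_h)G_h^{1/2}$ for $h\in\mathcal H$.

To *deploy* the ensemble, each episode draws $j\sim\mathrm{Unif}([m])$. It follows $\pi^j$ with probability $p^j$ and the default policy $\pi^0$ otherwise. After Design returns, $G_h,u_h,c_h,\omega_h$ denote their final values.

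**Sweeps and gates.** A sweep with cap $\kappa$ processes $h=1,\dots,H$ in order. At step $h$, it runs $\mathrm{Design}(\{h\},\kappa,1,0)$, using the simulator built from its earlier steps. It then fixes the gate and survival indicator
$$\nu_h(x)=\mathbb 1\{u_h(x)\le\kappa\},\qquad \chi_h=\prod_{i<h}\nu_i(s_i,a_i),$$
and deploys the ensemble for $q\Upsilon\kappa$ episodes. The step-$h$ transitions are stored with weights $\chi_h\omega_h(s_h,a_h)$ and split into $q$ folds of size $\Upsilon\kappa$. Each fold is used in at most one regression.

**The simulator.** Suppose steps $1,\dots,h_0-1$ have been processed, and let $f_1,\dots,f_{h_0}$ be known functions with $|f_h|\le B$. Set $\hat Q_{h_0}=f_{h_0}$. For $h=h_0-1,\dots,1$, regress $\hat V_{h+1}(s')$ on an unused fold of step $h$, and set
$$\hat Q_h=f_h+\nu_h\,\mathrm{clip}_{[-(H-h)B,\,(H-h)B]}(\phi^\top\hat w_h).\tag{3}$$
$\mathrm{Eval}(\pi,f)$ uses $\hat V_h(s)=\hat Q_h(s,\pi_h(s))$ and returns $\hat V_1(s_1)$. $\mathrm{Plan}(f)$ uses $\hat V_h(s)=\max_{a\in\mathcal A_h(s)}\hat Q_h(s,a)$ and returns the greedy policy, extended admissibly after $h_0$. We take $B=\kappa$ during a sweep, and $B=2\sqrt K$ with $h_0=H$ during refinement. The simulator always uses the gates and weights of its own sweep.

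**Pruning.** After a sweep with cap $\kappa$, let
$$b_h=\min\Big\{1,\ \frac{u_h}{1000H^2\sqrt\kappa}\Big\}.$$
For a target $y\in[0,1]$, let $\mathcal R_h[y]$ be the prediction fitted on an unused fold of step $h$, clipped to $[0,1]$. Starting from zero terminal values, compute backward
$$\overline Q_h=\min\Big\{\tfrac{H-h+1}H,\ \mathcal R_h[r_h+\overline V_{h+1}]+b_h\Big\},\qquad \underline Q_h=\max\big\{0,\ \mathcal R_h[r_h+\underline V_{h+1}]-b_h\big\}.$$
Here $\overline V_h$ and $\underline V_h$ are the corresponding maxima over the current menu. The new menu keeps those $a\in\mathcal A_h(s)$ with $\overline Q_h(s,a)\ge\underline V_h(s)$. Pruning also outputs a reference value and a variance estimate:
$$U_h=\overline V_h,\qquad \sigma_h^2=\mathcal R_h[U_{h+1}^2]-\mathcal R_h[U_{h+1}]^2+3b_h+1/H.$$

> **Algorithm 2: DES-LSVI** (halt once $K$ episodes have been played)
>
> 1. Starting from the full menu, sweep with cap $\kappa_1$ and prune.
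> 2. Sweep with cap $\kappa_2$ and prune. Keep the resulting $U$ and $\sigma$.
> 3. Sweep with cap $\kappa_3$ and keep its simulator. Set $\hat g^1=0$.
> 4. For $i=1,\dots,\lceil\log_2\log_2K\rceil$:
>    - Run $\mathrm{Design}([H],\sqrt K,\sigma,\hat g^i/\epsilon_i)$ and deploy the ensemble for $n_i$ episodes.
>    - For each $h$, regress $r_h+U_{h+1}(s')$ on this batch with weights $\omega_h$.
>    - Set $\hat g_h^{i+1}(s,a)=\mathrm{clip}_{[0,1]}(\phi(s,a)^\top\hat w_h)-U_h(s)$.

To define the algorithm on all outcomes, set $\pi^0=\pi^m$ if Design exhausts its loop, keep the old action set wherever pruning would empty it, and raise any $\sigma_h^2<1/H$ to $1/H$. None of these cases occurs on the high-probability event used below.

**Remark 1 (Computational efficiency).** Every policy, weight and regression target can be evaluated at a state from a constant number of linear and quadratic forms per action. Each transition enters at most one regression. The number of simulator calls is polynomial in $d$, $H$ and $\log(K/\delta)$.

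**Remark 2 (Designed versus random perturbations).** Simply batching ES-LSVI does not give our result. Take $H=1$ and $d$ actions with orthonormal features. With the thresholds of its analysis, the value-bounding operator of ES-LSVI gives every unplayed action the same value in every member. Under a fixed tie-breaking order, each batch then tries at most one new action.

## 4 Theoretical Results

### 4.1 DES-LSVI for Linear MDPs

**Definition 1 (Linear MDP; Jin et al., 2020).** The MDP is linear if there are unknown vectors $\theta_h$ and unknown $\mathbb R^d$-valued signed measures $\mu_h$ with
$$r_h(x)=\phi(x)^\top\theta_h,\qquad P_h(\cdot\mid x)=\phi(x)^\top\mu_h(\cdot).$$
We assume $\|\phi(x)\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$, and $\|\int V\,d\mu_h\|_2\le\sqrt d\|V\|_\infty$ for bounded measurable $V$.

**Parameters.** For sufficiently large universal integers $C_0,C_1$, set
$$L=\lceil\log_2(2dHK/\delta)\rceil,\qquad m=8dHL,\qquad D=mdL,\qquad\lambda=K^{-2},\qquad\xi=\frac1{100md},$$
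$$\Upsilon=C_0m^4d^3H^4L,\qquad q=4md^2H(H+L),$$
$$\kappa_1=\lceil K^{2/5}\rceil,\qquad\kappa_2=\lceil K^{3/5}\rceil,\qquad\kappa_3=\lceil18K^{7/10}\rceil,$$
$$n_i=\lceil K^{1-2^{-i-1}}\rceil\quad(i\ge0),\qquad\epsilon_i=C_1\sqrt{D/n_{i-1}}\quad(i\ge1).$$
A sweep with cap $\kappa$ lasts $N\kappa$ episodes, where $N=Hq\Upsilon=\widetilde{\mathcal O}(d^{10}H^{12})$. The constants $C$ do not depend on $C_0$.

### 4.2 Regret Bounds

**Theorem 1.** Consider a linear MDP with a finite action set and a fixed initial state. Let $K\ge4$ and $\delta\in(0,1/2)$. DES-LSVI has the following properties.

1. **Batches.** It uses at most $3H+\lceil\log_2\log_2K\rceil$ batches, whose lengths depend only on $d,H,K,\delta$. Each batch randomizes over at most $m=\widetilde{\mathcal O}(dH)$ deterministic Markov policies.
2. **Regret.** With probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le\mathcal O\big(d\sqrt{H^3K}\,L\log\log K\big)+\widetilde{\mathcal O}\big(d^{10}H^{13}K^{2/5}\big).$$
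3. **Computation.** It uses $\mathcal O(d^2|\mathcal A|T)+|\mathcal A|\,\mathrm{poly}(d,H,L)$ real arithmetic operations. Here a feature evaluation is counted as $\mathcal O(d)$ operations and an eigendecomposition as $\mathrm{poly}(d)$.

**Discussion of Theorem 1.** For large $K$, even fully adaptive algorithms incur worst-case regret $\Omega(d\sqrt{H^3K})$ (Zhou et al., 2021). Any algorithm with regret $\widetilde{\mathcal O}(\sqrt{\mathrm{poly}(d,H)T})$ needs $\Omega(H/\log_dT+\log\log T)$ batches (Qiao and Wang, 2023, Theorem 7.3). Theorem 1 meets both bounds at once, up to logarithmic factors in the leading regret term and a factor $\log_dT$ in the first batch term.

Compared with the absolute mode of ES-LSVI, the leading term improves by a factor $d\sqrt H$, and the number of updates falls from $K$ to $\mathcal O(H+\log\log K)$. There are two costs.

First, we do not allow adversarial initial states. Some such restriction is necessary: with adversarial contexts, the required number of policy updates grows with $d$ already when $H=1$ (Ruan et al., 2021).

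Second, our lower-order term is large, and we have not optimized it. The regret is $\widetilde{\mathcal O}(\mathrm{poly}(d,H)\sqrt K)$ for every $K$, but the minimax term dominates only when $K$ exceeds a polynomial of high degree in $d$ and $H$.

### 4.3 Regret Analysis

We state the five lemmas behind Theorem 1 here and prove them in Appendix B.

#### 4.3.1 A simulator from $H$ batches

**Step 1. Concentration of weighted regression.** The weights in (1) bound the influence of each sample. The error can therefore be controlled either by a conditional variance or by the *average* second moment of the target.

**Lemma 1 (Weighted regression).** Fix $G\succ0$ and $\kappa\ge1$. Let $(\phi,\omega,y)$ be a random triple with $\omega\ge0$, $|y|\le B$ and $\mathbb E[y\mid\phi,\omega]=\phi^\top w$, where $\|w\|_2\le2\sqrt dB$. Suppose that
$$\omega\|\phi\|_{G^{-1}}\le1,\qquad\omega\|\phi\|_{G^{-1}}^2\le\kappa,\qquad\lambda I+\mathbb E[\omega\phi\phi^\top]\succeq\frac G{2m}.$$
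Let $v$ satisfy at least one of
$$\text{(i)}\quad\omega\operatorname{Var}(y\mid\phi,\omega)\le v\ \text{ a.s.},\qquad\qquad\text{(ii)}\quad2m\,\mathbb E[\mathbb 1\{\omega>0\}y^2]\le v.$$
Given $n$ independent copies with $C\kappa mL\le n\le K$, the estimate (2) satisfies, with probability at least $1-2^{-L}$,
$$\|\hat w-w\|_G\le C\big(\sqrt{vD/n}+BD/n\big).$$

Conditional on all data read so far, an unused fold is an i.i.d. sample from the ensemble that collected it. Its regression target is determined before it is read. The same holds for a refinement batch, whose $H$ targets and weight functions are fixed in advance. In each application below, $B$ and $v$ are also determined by previously read data.

Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds in every such application whose hypotheses are satisfied. There are at most $HK$ regressions, so $\Pr(\mathcal E)\ge1-\delta/2$.

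**Step 2. Coverage of the designed ensemble.** Define the gated expectations
$$\overline{\mathbb E}_h^\pi[f_h]=\mathbb E^\pi[\chi_hf_h(s_h,a_h)],\qquad\overline J(\pi;f)=\sum_h\overline{\mathbb E}_h^\pi[f_h].$$
In the next lemma, $(\widetilde{\mathbb E},\widetilde J)$ stands for either $(\mathbb E,J)$ or $(\overline{\mathbb E},\overline J)$. The *error* of a call means the absolute error of Eval, or the suboptimality of Plan, with respect to $\widetilde J$. For a run of Design, put
$$\ell(\pi)=\sup_{\pi'}\widetilde J(\pi';f)-\widetilde J(\pi;f),\qquad S(\pi)=\widetilde J(\pi;c),\qquad\Phi=\sup_\pi[S(\pi)-\ell(\pi)]\ge0.$$
Both $S$ and $\Phi$ depend on the current iteration.

**Lemma 2 (Ensemble design).** Suppose that $\sum_{h\in\mathcal H}\widetilde{\mathbb E}_h^\pi[\sigma_h^2]\le8$ for all admissible $\pi$, and that every call has error at most $\xi(1+\Phi)$. Then Design returns within $m$ iterations, and:

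- **(a)** The final scores satisfy $S(\pi)\le9+\ell(\pi)$ for every admissible $\pi$.
- **(b)** The policy drawn in a deployed episode has expected loss $\ell$ at most $18$.
- **(c)** For $h\in\mathcal H$, the deployed mixture satisfies $\lambda I+\widetilde{\mathbb E}_h^{\rm ens}[\omega_h\phi\phi^\top]\succeq G_h/(2m)$.

**Step 3. Induction over steps.** Lemma 2 needs only relative accuracy, and case (ii) of Lemma 1 supplies it. The two lemmas can be alternated with the same constants at every step.

**Lemma 3 (Sweeps).** On $\mathcal E$, a sweep with cap $\kappa$ satisfies the following.

- **(a)** For each processed step $h$ and admissible $\pi$, we have $\overline{\mathbb E}_h^\pi[c_h]\le9$ and $\Pr^\pi(\chi_{h+1}=0)\le9h/\kappa$.
- **(b)** Every simulator call with $|f_h|\le B$ and $\sup_{\pi,h}\overline{\mathbb E}_h^\pi|f_h|\le F$ has error, with respect to $\overline J$, at most
$$\frac\xi4\Big(\sqrt{BF/\kappa}+B/\kappa\Big).$$

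The gates are what allow this induction to close. Within a sweep, errors are measured in the gated process. Probability discarded at one step is therefore never amplified by the design at a later step.

#### 4.3.2 Minimax regret from a fixed simulator

**Step 4. Making the rewards small.** The simulator is built from far fewer than $K$ episodes, so Lemma 3 does not give accuracy $K^{-1/2}$ for the original rewards. We instead plan for the shaped rewards
$$g_h(s,a)=r_h(s,a)+(P_hU_{h+1})(s,a)-U_h(s).$$
By telescoping, $J(\pi;g)=V_1^\pi(s_1)-U_1(s_1)$, so shaping preserves all value differences. After pruning, $g$ is small under *every* admissible policy.

**Lemma 4 (Pruning).** Suppose the menu is valid and a sweep with $\sqrt\kappa\ge200H^3$ has been completed. On $\mathcal E$, the new menu is valid, and $\sigma_h^2(x)\ge\operatorname{Var}(U_{h+1}(s')\mid x)+1/H$ for all $h,x$. Every policy admissible for the new menu satisfies
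$$\Delta(\pi)\le\kappa^{-1/2},\qquad J(\pi;|g|)\le\kappa^{-1/2},\qquad J(\pi;\sigma^2)\le8.$$

**Step 5. Refinement.** The only unknown part of $g_h$ is the fixed linear function $r_h+P_hU_{h+1}$. Each refinement batch improves its estimate along the policies that remain competitive.

**Lemma 5 (Refinement).** On $\mathcal E$, at the start of each refinement batch $i$, every admissible $\pi$ satisfies
$$J(\pi;|\hat g^i-g|)\le\epsilon_i+\Delta(\pi)/4.\tag{4}$$
Moreover, the policy drawn in an episode of this batch has expected suboptimality at most $27\epsilon_i$.

## 5 Conclusion

In linear MDPs with a fixed initial state and finitely many actions, random selection from a designed ensemble can replace nearly all adaptivity. A predetermined schedule of $\mathcal O(H+\log\log K)$ deployments attains the minimax leading regret term, up to logarithmic factors, in polynomial time. It remains to reduce the lower-order term and to close the logarithmic gap in the number of batches.

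## A Related Work

**Table 1.** Polynomial-time algorithms for linear MDPs. The regret column omits logarithmic factors and lower-order terms. The last row assumes a fixed initial state or distribution.

| Algorithm | Leading regret | Policy updates | Update times |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | $d^{3/2}H^{3/2}\sqrt T$ | $K$ | Every episode |
| ES-LSVI, absolute (Anonymous, 2027) | $d^2H^{3/2}\sqrt T$ | $K$ | Every episode |
| Rare switching (Gao et al., 2021; Wang et al., 2021) | $d^{3/2}H^{3/2}\sqrt T$ | $\mathcal O(dH\log K)$ | Data dependent |
| LSVI-UCB++ (He et al., 2023) | $dH\sqrt T$ | $\widetilde{\mathcal O}(dH)$ | Data dependent |
| **DES-LSVI** (Theorem 1) | $dH\sqrt T$ | $3H+\lceil\log_2\log_2K\rceil$ | Fixed in advance |

**Limited adaptivity.** The closest result is the tabular theorem of Zhang et al. (2022). We follow its outline of layerwise exploration followed by a doubly logarithmic grid, a grid familiar from batched bandits (Perchet et al., 2016). Their analysis estimates individual transition probabilities multiplicatively, which is unavailable here.

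In linear MDPs, Huang et al. (2022) and Qiao and Wang (2023) explore in $H$ deployments under reachability assumptions. Zhang et al. (2025) remove reachability by truncating state–action pairs. These are sample-complexity results, which do not charge for the reward lost during exploration. Hu et al. (2026) obtain sublinear regret with few calls to estimation and planning oracles. Without our batch constraint, much smaller lower-order terms are known (Zhao et al., 2026).

**Ensembles and experimental design.** Dimakopoulou and Van Roy (2018) argued, with experiments, that diversity among randomized agents helps concurrent exploration. Our determinant argument follows greedy policy-cover constructions (Agarwal et al., 2020). Zanette et al. (2021) ran such a construction offline for contextual bandits and deployed the resulting mixture. Liu et al. (2026) use an efficient reduction from linear MDPs to linear bandits for adversarial rewards.

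**Other ingredients.** The gate is a hard, zero-default version of the operator used by Zanette et al. (2020) and Anonymous (2027). Weights that depend on both variance and uncertainty appear in Zhou and Gu (2022), and the weight $1/u_h$ is related to $\ell_1$ Lewis weights (Cohen and Peng, 2015). Wagenmaker et al. (2022) used value-dependent error bounds to reach rare directions with full adaptivity. Action elimination (Even-Dar et al., 2006), reward shaping (Ng et al., 1999) and reference values (Zhang et al., 2020) are established tools. The new steps are the induction in Lemmas 2 and 3 and its use in Lemma 5.

## B Theoretical Guarantees for Linear MDPs

### B.1 Cumulative Regret

We first record two consequences of the schedule, for $C_0$ large enough.

If the first sweep is completed, then $N\kappa_1\le K$. Hence $N\le K^{3/5}$ and $\kappa_1\ge N^{2/3}$. Since $N\ge C_0H^{12}$,
$$\sqrt{\kappa_2}\ge\sqrt{\kappa_1}\ge200H^3.\tag{5}$$
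Thus Lemma 4 applies whenever pruning is performed.

If the third sweep is completed, then $K^{3/10}\ge N\ge\Upsilon$. Hence
$$K^{1/5}\ge\sqrt\Upsilon\ge\sqrt{C_0}\,m^2dH^2.\tag{6}$$

**Proof of Theorem 1.** *Batches.* The sweeps use $3H$ batches. Let $I=\lceil\log_2\log_2K\rceil$. If refinement begins, then $I\ge2$ by (6), and $n_I\ge n_{I-1}\ge K^{1-2^{-I}}\ge K/2$. Thus $I$ refinement batches exhaust the budget.

There are enough folds. A run of Design makes at most $m(2+d^2H)\le3md^2H$ calls, each using at most one fold per step. A sweep's simulator serves at most $H+I\le H+L$ runs of Design, and pruning uses four further folds per step. The total is at most $q$.

*Regret.* Work on $\mathcal E$, in scaled units. Each episode of the first sweep costs at most $1$. By Lemma 4, episodes of the second and third sweeps cost at most $\kappa_1^{-1/2}$ and $\kappa_2^{-1/2}$, respectively. The sweeps therefore contribute at most
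$$N\big(\kappa_1+\kappa_2\kappa_1^{-1/2}+\kappa_3\kappa_2^{-1/2}\big)\le23NK^{2/5}.$$
Since $n_i/\sqrt{n_{i-1}}\le2\sqrt K$, Lemma 5 bounds the sum of conditional expected regrets during refinement by
$$27\sum_{i\le I}n_i\epsilon_i\le54C_1I\sqrt{DK}=\mathcal O\big(I\,dL\sqrt{HK}\big).$$
The differences between $\Delta(\pi_k)\in[0,1]$ and its conditional mean form a bounded martingale difference sequence. By Azuma–Hoeffding, their sum is at most $\sqrt{2K\log(2/\delta)}$ with probability at least $1-\delta/2$. Take a union bound with $\mathcal E$ and multiply by $H$ to return to the original units.

*Computation.* By Remark 1, choosing an action or processing one regression sample takes $\mathcal O(d^2|\mathcal A|)$ operations, and each happens at most $T$ times. The remaining work consists of $\mathrm{poly}(d,H,L)$ matrix operations and evaluations at $s_1$. ∎

### B.2 Proof of Technical Lemmas

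#### B.2.1 Proof of Lemma 1

Let $\Sigma=\lambda I+\mathbb E[\omega\phi\phi^\top]$, and let $\hat\Sigma$ be its empirical counterpart in (2). The matrices $\Sigma^{-1/2}(\lambda I+\omega_t\phi_t\phi_t^\top)\Sigma^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $1+2m\kappa$. By Lemma 6, $\hat\Sigma\succeq\Sigma/2$ with probability at least $1-2^{-L-1}$.

Put $\varepsilon_t=y_t-\phi_t^\top w$. Then $\hat w-w=\hat\Sigma^{-1}(\frac1n\sum_t\omega_t\phi_t\varepsilon_t-\lambda w)$, so on this event
$$\|\hat w-w\|_\Sigma\le2\Big\|\frac1n\sum_t\omega_t\phi_t\varepsilon_t\Big\|_{\Sigma^{-1}}+2\sqrt\lambda\|w\|_2.\tag{7}$$
The last term is at most $4\sqrt dB/n$, because $n\le K$.

For a unit vector $z$, let $Z=\omega\,z^\top\Sigma^{-1/2}\phi\,\varepsilon$. This variable is centered. Since $\omega\|\phi\|_{\Sigma^{-1}}\le\sqrt{2m}$, we have $|Z|\le2B\sqrt{2m}$. Under (i),
$$\mathbb E Z^2\le v\,\mathbb E[\omega(z^\top\Sigma^{-1/2}\phi)^2]\le v.$$
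Under (ii),
$$\mathbb EZ^2\le2m\,\mathbb E[\mathbb 1\{\omega>0\}\varepsilon^2]\le2m\,\mathbb E[\mathbb 1\{\omega>0\}y^2]\le v.$$
Apply Lemma 7 at every point of the net in Lemma 8. With probability at least $1-2^{-L-1}$, the first term of (7) is at most $C(\sqrt{vdL/n}+B\sqrt m\,dL/n)$. The claim follows from $\|\cdot\|_G\le\sqrt{2m}\|\cdot\|_\Sigma$ and $D=mdL$. ∎

#### B.2.2 Proof of Lemma 2

Since $\omega_hu_h^2=\min\{u_h^2/\sigma_h^2,c_h\}$ and $u^2/\sigma^2\ge u-\sigma^2/4$,
$$c_h-\sigma_h^2/4\le\omega_hu_h^2\le c_h.\tag{8}$$
Fix iteration $j$ and put $e=\xi(1+\Phi)$. The accuracy assumption gives $S(\pi^j)-\ell(\pi^j)\ge\Phi-e$ and $|\hat S-S(\pi^j)|\le e$. As $\ell$ and $\Phi$ are nonnegative,
$$\max\{\Phi,\ell(\pi^j)\}\le\hat S+2e.\tag{9}$$
In particular, $(1-2\xi)(1+\Phi)\le1+\hat S$, so $e\le2\xi(1+\hat S)$.

*An iteration that returns.* Here $\hat S\le8$ and $e\le18\xi$. By (9), $\Phi\le9$ and $\ell(\pi^0)\le9$.

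*An iteration that adds a member.* Here $p^j<1$ and $p^j\hat S=8$, so $p^je\le18\xi$. It follows that
$$p^j\ell(\pi^j)\le9,\qquad p^jS(\pi^j)\ge7.$$
Let $W_h=\widetilde{\mathbb E}_h^{\pi^j}[\omega_hG_h^{-1/2}\phi\phi^\top G_h^{-1/2}]$. By (8) and the assumption on $\sigma$, we have $\sum_hp^j\operatorname{tr}W_h\ge7-2=5$. Projection onto the positive semidefinite cone is nonexpansive and fixes $W_h$, so
$$p^j\|\hat W_h-W_h\|_F\le18\xi d\le\frac1{2m}.\tag{10}$$
Consequently, $\sum_hp^j\operatorname{tr}\hat W_h\ge5-H\sqrt d/(2m)\ge1$. The update multiplies $\prod_{h\in\mathcal H}\det G_h$ by
$$\prod_h\det(I+p^j\hat W_h)\ge1+\sum_hp^j\operatorname{tr}\hat W_h\ge2.$$

*Accumulated error.* By (10), the increment of $G_h$ in iteration $j$ is at most
$$p^j\widetilde{\mathbb E}_h^{\pi^j}[\omega_h\phi\phi^\top]+\frac{G_h}{2m}$$
in the semidefinite order. The matrices $G_h$ increase over the iterations, and hence so do the weights $\omega_h$. After $k\le m$ additions, we may therefore replace all earlier matrices and weights by the current ones. Summing the increments and rearranging gives
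$$G_h\preceq2\Big(\lambda I+\sum_{j\le k}p^j\widetilde{\mathbb E}_h^{\pi^j}[\omega_h\phi\phi^\top]\Big).\tag{11}$$

*Termination.* Since $\omega_h\le H$, (11) gives $G_h\preceq4mH\,I$. Comparing determinants yields $2^k\le(4mHK^2)^{dH}$. Now $\log_2(4mHK^2)\le3+3L<8L$, so $k<m$. Thus Design returns within $m$ iterations.

Part (a) is the bound $\Phi\le9$ at the returning iteration. For (b), the expected loss given the drawn index is at most $9+\ell(\pi^0)\le18$. Part (c) follows by dividing (11) by $2m$, since $\pi^j$ is followed with probability at least $p^j/m$. ∎

#### B.2.3 Proof of Lemma 3

Call step $h$ *covered* if
$$\sup_\pi\overline{\mathbb E}_h^\pi[c_h]\le9,\qquad\lambda I+\overline{\mathbb E}_h^{\rm ens}[\omega_h\phi\phi^\top]\succeq\frac{G_h}{2m},$$
where the mixture is the one deployed for step $h$. This property is unaffected by gates fixed later. For a covered step, the stored weights $\chi_h\omega_h$ satisfy the three weight conditions of Lemma 1, and the fold size $n=\Upsilon\kappa$ is large enough. Moreover, $1-\nu_h\le c_h/\kappa$ gives
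$$\overline{\mathbb E}_h^\pi[1-\nu_h]\le9/\kappa.\tag{12}$$

**Coverage implies accuracy.** Suppose all steps before $h_0$ are covered, and consider a call as in (b). Put $\rho=\sqrt{BF/\kappa}+B/\kappa$. Define the residuals
$$\zeta_h=\hat Q_h-f_h-\nu_hP_h\hat V_{h+1}\quad(h<h_0),\qquad\zeta_{h_0}=0,$$
and let
$$E_h=\sup_\pi\overline{\mathbb E}_h^\pi|\zeta_h|,\qquad M_h=\sup_\pi\overline{\mathbb E}_h^\pi|\hat V_h|,\qquad M_{h_0+1}=0.$$
For both Plan and Eval, $\hat V_h(s)$ equals $\hat Q_h(s,a)$ at an admissible action. Changing a policy at step $h$ alters neither $s_h$ nor $\chi_h$. Hence
$$M_h\le F+M_{h+1}+E_h.\tag{13}$$

We show by backward induction that $E_h\le\xi\rho/(8H)$. This is trivial at $h_0$. If it holds at all steps after $h$, then (13) and $\rho\le F+2B/\kappa$ give
$$M_{h+1}\le HF+\rho\le2H(F+B/\kappa).$$
The target $y=\hat V_{h+1}(s_{h+1})$ satisfies $|y|\le(H-h)B$, and the fold was collected by a mixture of admissible policies. Splitting according to $\nu_h$ and using (12),
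$$\mathbb E[\chi_hy^2]\le HB\,M_{h+1}+9H^2B^2/\kappa\le11H^2\kappa\rho^2.$$
The weight vanishes when $\chi_h=0$. Lemma 1(ii) therefore applies with range $HB$ and $v=22mH^2\kappa\rho^2$. Writing $P_h\hat V_{h+1}=\phi^\top w_h$, and using $B/\kappa\le\rho$ and $D\le\Upsilon$, we obtain
$$\|\hat w_h-w_h\|_{G_h}\le CH\rho\sqrt{mD/\Upsilon}=\frac{C\rho}{\sqrt{C_0}\,mdH}.$$
The clipping interval in (3) contains $P_h\hat V_{h+1}$, so
$$|\zeta_h|\le\nu_hu_h\|\hat w_h-w_h\|_{G_h}\le c_h\|\hat w_h-w_h\|_{G_h}.$$
Coverage gives $E_h\le9\|\hat w_h-w_h\|_{G_h}\le\xi\rho/(8H)$ for $C_0$ large enough. This completes the backward induction.

For any admissible $\pi$, telescoping gives
$$\hat V_1(s_1)-\overline J(\pi;f)=\sum_{h\le h_0}\overline{\mathbb E}_h^\pi[\zeta_h]+\sum_{h\le h_0}\overline{\mathbb E}_h^\pi[\hat V_h-\hat Q_h].$$
The first sum has absolute value at most $\xi\rho/8$. For Eval, the second sum vanishes at the evaluated policy. For Plan, it vanishes at the returned policy and is nonnegative at every admissible policy. In both cases the error is at most $\xi\rho/4$.

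**Accuracy implies coverage.** Consider the run of Design for step $h_0$. Here $\ell=0$, $\sigma=1$ and $\Phi=\sup_\pi\overline{\mathbb E}_{h_0}^\pi[c_{h_0}]$. By (8), every queried function is bounded in absolute value by the current score $c_{h_0}$. The preceding bound applies with $B=\kappa$ and $F=\Phi$, giving error at most $\frac\xi4(\sqrt\Phi+1)\le\xi(1+\Phi)$. Parts (a) and (c) of Lemma 2, with gated expectations, show that step $h_0$ is covered.

The hypothesis that earlier steps are covered is vacuous for $h_0=1$. By induction, every processed step is covered, and (b) holds. Summing (12) over steps proves the remaining claim in (a). ∎

#### B.2.4 Proof of Lemma 4

In a sweep, $\omega_h\le1$. For a target $y\in[0,1]$, Lemma 1(i) with $v=B=1$ gives parameter error at most
$$C\sqrt{D/(\Upsilon\kappa)}\le\frac1{1000H^2\sqrt\kappa}$$
in the $G_h$-norm. Hence, for every $x$,
$$\big|\mathcal R_h[y](x)-\mathbb E[y\mid x]\big|\le b_h(x).\tag{14}$$
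Backward induction, using (14) and validity of the old menu, shows that all targets lie in $[0,1]$ and that
$$\underline Q_h\le Q_h^*\le\overline Q_h,\qquad\underline V_h\le V_h^*\le\overline V_h.$$
In particular, $\overline Q_h(s,\pi_h^*(s))\ge V_h^*(s)\ge\underline V_h(s)$, so the new menu is valid.

Let $\beta=\sup_{\pi,h}\mathbb E_h^\pi[b_h]$, with the supremum taken over the old menu. Splitting according to $\chi_{h+1}$ and applying Lemma 3(a),
$$\beta\le\frac9{1000H^2\sqrt\kappa}+\frac{9H}\kappa\le\frac1{16H^2\sqrt\kappa},\tag{15}$$
where the last inequality uses $\sqrt\kappa\ge200H^3$.

Define the width $Z_h(s)=\max_a(\overline Q_h-\underline Q_h)(s,a)$ over the old menu, with $Z_{H+1}=0$. Then $\overline V_h-\underline V_h\le Z_h$, and (14) gives
$$\overline Q_h-\underline Q_h\le4b_h+P_hZ_{h+1}.$$
Letting a policy take the maximizing action at step $h$ shows that $\sup_\pi\mathbb E_h^\pi[Z_h]\le4\beta+\sup_\pi\mathbb E_{h+1}^\pi[Z_{h+1}]$. Therefore $\sup_\pi\mathbb E_h^\pi[Z_h]\le4H\beta$.

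If $a$ survives pruning, then
$$V_h^*(s)-Q_h^*(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le2Z_h(s).$$
Let $\pi$ be admissible for the new menu. Then $\Delta(\pi)=\sum_h\mathbb E_h^\pi[V_h^*-Q_h^*]\le8H^2\beta$. Furthermore,
$$g_h=-(V_h^*-Q_h^*)+P_h(U_{h+1}-V_{h+1}^*)-(U_h-V_h^*),$$
and $0\le U_h-V_h^*\le Z_h$. Hence $J(\pi;|g|)\le16H^2\beta$. By (15), both $\Delta(\pi)$ and $J(\pi;|g|)$ are at most $\kappa^{-1/2}$.

Finally, write $\mathbb V_h(x)=\operatorname{Var}(U_{h+1}(s')\mid x)$. By (14),
$$\mathbb V_h+1/H\le\sigma_h^2\le\mathbb V_h+6b_h+1/H.$$
Since $U_{H+1}=0$ and $0\le U_h\le1$,
$$J(\pi;\mathbb V)\le\sum_h\mathbb E_h^\pi\big[U_h^2-(P_hU_{h+1})^2\big]\le2\sum_h\mathbb E_h^\pi|r_h-g_h|\le4.$$
Thus $J(\pi;\sigma^2)\le4+6H\beta+1\le8$. ∎

#### B.2.5 Proof of Lemma 5

By (5) and Lemma 4, the final menu is valid, and every admissible policy satisfies
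$$\Delta(\pi)\le K^{-3/10},\qquad J(\pi;|g|)\le K^{-3/10},\qquad J(\pi;\sigma^2)\le8.\tag{16}$$
Since $\hat g^1=0$ and $\epsilon_1\ge K^{-3/10}$, inequality (4) holds for $i=1$. Assume it holds for some $i$, and let $f=\hat g^i/\epsilon_i$. We will apply Lemma 2 with the true expectations $(\mathbb E,J)$.

**The simulator is accurate enough.** We have $|\hat g_h^i|\le1$ and $1/\epsilon_i\le\sqrt K$, and the scores are capped at $\sqrt K$. Every queried function is therefore bounded by $B=2\sqrt K$. By (4) and (16),
$$\Gamma:=\sup_\pi J(\pi;|f|)\le1+\frac{5K^{-3/10}}{4\epsilon_i}\le3K^{1/5}.$$
Since $\ell\le2\Gamma$, we have $\sup_\pi S(\pi)\le\Phi+2\Gamma$. By (8), each queried function is bounded in absolute value by $|f_h|+c_h$. Lemma 3(b) thus applies with
$$F=\Phi+3\Gamma\le9K^{1/5}(1+\Phi).$$
The choice of $\kappa_3$ gives $BF/\kappa_3\le1+\Phi$ and $B/\kappa_3\le1$. Each call therefore has error at most $\frac\xi2(1+\Phi)$ with respect to $\overline J$.

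By Lemma 3(a) and (6), the true and gated returns of any admissible policy for a queried function differ by at most
$$HB\cdot\frac{9H}{\kappa_3}\le H^2K^{-1/5}\le\frac\xi4.$$
Each call consequently has error at most $\xi(1+\Phi)$ with respect to $J$, and Lemma 2 applies.

**The deployed policies are nearly optimal.** Since $J(\pi;g)=J(\pi^*;g)-\Delta(\pi)$, (4) gives
$$-\epsilon_i-\tfrac54\Delta(\pi)\le J(\pi;\hat g^i)-J(\pi^*;g)\le\epsilon_i-\tfrac34\Delta(\pi).$$
The policy $\pi^*$ is admissible, so $\sup_\pi J(\pi;\hat g^i)$ is within $\epsilon_i$ of $J(\pi^*;g)$. Therefore
$$\frac{3\Delta(\pi)}{4\epsilon_i}-2\le\ell(\pi)\le\frac{5\Delta(\pi)}{4\epsilon_i}+2.\tag{17}$$
By Lemma 2(b), the deployed policy has expected suboptimality at most $\frac43\cdot20\,\epsilon_i\le27\epsilon_i$.

**The estimate improves.** Suppose batch $i$ is completed. At each step, the target $y=r_h+U_{h+1}(s')$ lies in $[0,1]$. By Lemma 4, $\omega_h\operatorname{Var}(y\mid x)\le1$. Lemma 2(c) supplies the matrix condition of Lemma 1. By (6), $n_i\ge K^{3/4}\ge\max\{C\sqrt K\,mL,\ D\}$. Lemma 1(i), with $v=B=1$, then gives parameter error at most
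$$C\sqrt{D/n_i}\le\eta:=\epsilon_{i+1}/11$$
in the $G_h$-norm, for $C_1$ large enough. Since $1/\eta\le\sqrt K$,
$$|\hat g_h^{i+1}-g_h|\le\min\{1,\eta u_h\}\le\eta c_h.$$
Lemma 2(a), (17) and $\epsilon_{i+1}\le\epsilon_i$ now yield
$$J(\pi;|\hat g^{i+1}-g|)\le\eta\big(9+\ell(\pi)\big)\le\epsilon_{i+1}+\frac5{44}\,\frac{\epsilon_{i+1}}{\epsilon_i}\,\Delta(\pi)\le\epsilon_{i+1}+\frac{\Delta(\pi)}4.$$
This is (4) for $i+1$. ∎

## C Auxiliary Lemmas

**Lemma 6 (Matrix Chernoff; Tropp, 2012).** Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and $\|X_t\|\le R$. Then $\frac1n\sum_tX_t\succeq I/2$ with probability at least $1-de^{-n/(8R)}$.

**Lemma 7 (Bernstein's inequality).** Let $Z_1,\dots,Z_n$ be i.i.d. and centered, with $|Z_t|\le b$ and $\mathbb EZ_t^2\le v$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,
$$\Big|\frac1n\sum_tZ_t\Big|\le\sqrt{\frac{2v\tau}n}+\frac{2b\tau}{3n}.$$

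**Lemma 8 (Sphere net).** There is a set $\mathcal N$ of at most $5^d$ unit vectors such that $\|w\|_2\le2\max_{z\in\mathcal N}z^\top w$ for every $w\in\mathbb R^d$.
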